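\documentclass[12pt,notitlepage,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\newcommand{\sg}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Reversal of True Skewness under Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution is truly positively or negatively skewed if its Fr\'echet $p$-means increase or decrease with $p$. Kovchegov, Negr\'on, Pertel and Wang found numerically that true positive skewness can be lost when independent variables are added. We determine how far this failure can go. The direction of true skewness of a sum of $n$ i.i.d.\ unimodal variables can be prescribed arbitrarily for all $n$ at once, with any tail index $\alpha\le1$. Eventually constant sequences of directions occur with any tail index $\alpha<3$. The bound $3$ is sharp: reversal is impossible when all moments of order less than $3$ are finite. For two independent truly positively skewed summands with all moments finite, not necessarily identically distributed, we identify the closure of the set of $p$-mean functions of the sum on any interval $[1,P]$.
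\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{S:intro}

\noindent The sign of Pearson's moment coefficient of skewness is stable under addition, because the third central moments of independent variables add. This coefficient, however, requires a third moment, and it can disagree with the order of the mode, the median and the mean. Kovchegov \cite{K} proposed a definition of the direction of skewness that has neither drawback. For $q\ge0$, write $\sg x^q:=\sgn(x)|x|^q$.

\begin{definition}[Kovchegov \cite{K}, 2022]
Let $\D_X:=\{p\ge1:E|X|^{p-1}<\infty\}$. For $p\in\D_X$, the \textbf{$p$-mean} $\nu_p=\nu_p^X$ is the root $a$ of
$$G_X(p,a):=E\sg{X-a}^{p-1}=0.$$
\end{definition}

\noindent The root is unique for $p>1$. The mean is $\nu_2$, and $\nu_1$ is the median. We call a density \emph{unimodal} if it is non-decreasing to the left, and non-increasing to the right, of a unique point of maximum. This point is denoted by $\nu_0$.

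\begin{definition}[\cite{K,KNPW}]
A random variable $X$ with a unimodal density is \textbf{truly positively skewed} if $p\mapsto\nu_p$ is strictly increasing on $\{0\}\cup\D_X$, and \textbf{truly negatively skewed} if it is strictly decreasing there. In both cases $\D_X$ must have non-empty interior. We say that the \textbf{direction} of true skewness is $+1$ or $-1$, respectively.
\end{definition}

\noindent Including the mode follows \cite{KNPW}, and gives the stronger of the two notions in \cite{K}. Our examples satisfy this stronger definition, while our impossibility results use only the values $p\ge2$. True skewness is preserved by increasing affine maps.

True skewness orders a whole continuum of centroids, so one might expect its direction to be at least as stable as the sign of the third moment. We show that it is not. A truly positively skewed distribution can have a truly \emph{negatively} skewed convolution square, and we find the exact tail index at which this becomes impossible. When all moments are finite, the only inequalities between $p$-means ($p\ge1$) that always survive addition are
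$$\nu_2<\nu_4,\qquad\nu_2<\nu_6,\qquad\nu_2<\nu_8,\qquad\dots$$

\subsection{Existing results}

Kovchegov, Negr\'on, Pertel and Wang \cite[Section 4.1]{KNPW} asked which operations preserve true skewness. For two i.i.d.\ variables with a decreasing two-step density, they computed numerically that the $p$-mean of the sum has a negative derivative at $p=1$. That sum is not truly positively skewed. It still satisfies $\nu_2<\nu_4$, so it is not truly negatively skewed either. They also raised the question for products. We know of no earlier example in which the direction is reversed, and of no description of what is preserved.

Some of our phenomena and tools have relatives elsewhere. Buhler, Graham and Hales \cite{BGH} constructed sets of dice whose $n$-roll sums run through all patterns of pairwise wins and losses as $n$ varies. Staudte and Tata \cite{ST} studied asymmetric laws with a symmetric convolution power, that is, complex roots of real characteristic functions. Closest in method to our construction for arbitrary sign sequences is the preprint \cite{Abs}. It places pieces of a characteristic function on separated intervals, and changes the phase on one of them, to control the first absolute moments of all partial sums at once. Here we must control a derivative in $p$ over a whole interval for every $n$, and keep every sum unimodal.

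\section{Results}

\subsection{Prescribing the direction of true skewness}\label{Ss:signs}

Let $S_n$ denote the sum of $n$ independent copies of $X$. We say that $X$ has \emph{tail index} $\alpha$ if it has a density that is asymptotic to a positive multiple of $|x|^{-1-\alpha}$ as $x\to\pm\infty$. In that case $\D_{S_n}=[1,1+\alpha)$ for every $n$.

\begin{theorem}\label{T:signs}
Let $s_1,s_2,\ldots\in\{-1,+1\}$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $0<\alpha<3$ and $(s_n)$ is eventually constant; or
\item $0<\alpha\le1$ and $(s_n)$ is arbitrary.
\end{enumerate}
Then there is a random variable $X$ with tail index $\alpha$ such that, for every $n\ge1$, the sum $S_n$ has a smooth unimodal density and is truly skewed in direction $s_n$.
\end{theorem}

\noindent For instance, there is a random walk that is truly positively skewed at all prime times and truly negatively skewed at all other times. By part (a), reversal is also compatible with a finite variance. The simplest pattern is realized by a rational density.

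\begin{proposition}\label{P:explicit}
Let $f_0(x)=1/(\pi(1+x^2))$. For all sufficiently small $\epsilon>0$,
$$f_0+\epsilon\Big(f_0'''-\frac2{13!}\,f_0^{(15)}\Big)$$
is the density of a truly positively skewed random variable for which $S_n$ is truly negatively skewed for every $n\ge2$.
\end{proposition}

\subsection{The moment threshold}\label{Ss:threshold}

The bound $\alpha<3$ cannot be improved, even to $\alpha\le3$. The next theorem does not require a finite third moment.

\begin{theorem}\label{T:threshold}
Suppose that $X,X_1,\dots,X_k$ have finite absolute moments of every order less than $3$.
\begin{enumerate}[label=(\alph*)]
\item If $X_1,\dots,X_k$ are independent and truly positively skewed, then their sum satisfies $\nu_p>\nu_2$ for all $p<4$ sufficiently close to $4$. In particular, it is not truly negatively skewed.
\item There are no $m,n$ such that $S_m$ is truly positively skewed and $S_n$ is truly negatively skewed.
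\end{enumerate}
\end{theorem}

\subsection{Sums and products with all moments finite}\label{Ss:closure}

Light tails prevent a complete reversal, but they prevent little else. In this subsection the two variables need not have the same distribution.

\begin{theorem}\label{T:closure}
Let $P\ge2$ and $g\in C^1[1,P]$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $g(2k)\ge g(2)$ for every integer $k$ with $2\le k\le P/2$.
\item For every $\eta>0$ there are independent truly positively skewed random variables $X,Y$, with finite moments of all orders, such that $p\mapsto\nu_p^{X+Y}$ is within $\eta$ of $g$ in $C^1[1,P]$.
\end{enumerate}
Moreover, the variables in (ii) can be chosen bounded below.
\end{theorem}

\noindent For example, take any $P$ and any non-empty open subinterval of $(2,4)$, however short. Then the $p$-mean of the sum can have a negative derivative at every point of $[1,P]$ outside that subinterval.

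\begin{corollary}\label{C:pairs}
Let $1\le p<q$. The following are equivalent, where $X,Y$ range over independent truly positively skewed random variables with finite moments of all orders.
\begin{enumerate}[label=(\roman*)]
\item $p=2$ and $q$ is an even integer.
\item $\nu_p^{X+Y}\le\nu_q^{X+Y}$ for all $X,Y$.
\item $\nu_p^{XY}\le\nu_q^{XY}$ for all positive $X,Y$.
\end{enumerate}
When (i) holds, the inequalities in (ii) and (iii) are strict.
\end{corollary}

\section{Proofs}

We will use the classical formula
\begin{equation}\label{sine}
\sg x^{p-1}=d(p)\int_0^\infty\big(\sin xt-xt\,\1_{\{p>2\}}\big)\,t^{-p}\,dt,
\qquad d(p):=\frac2\pi\,\Gamma(p)\sin\frac{\pi p}2,
\end{equation}
valid for $p\in(1,2)\cup(2,4)$. By scaling, the integral of the absolute value of the integrand is a constant multiple of $|x|^{p-1}$. This justifies the uses of Fubini's theorem below. The constants $c,C>0$ may change from line to line, but they never depend on $n$.

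\subsection{Proofs of results for Section \ref{Ss:signs}}

We perturb a symmetric Student distribution. Lemma \ref{L:perturb} makes the $p$-means of all the sums approximately linear in the perturbation. The two parts of Theorem \ref{T:signs} then come from two different choices of perturbation.

Fix $\alpha\in(0,3)$, and put $\beta:=\min(\alpha,2)$ and $J:=[-1,1+\alpha]$. Also fix $\gamma,\sigma$ with
$$\max(0,\alpha-1)<\gamma<\beta,\qquad\max(2,1+\alpha)<\sigma<4.$$
The density $f_0\propto(1+x^2)^{-(1+\alpha)/2}$ has characteristic function
$$\varphi_0(t)=Ee^{-t^2W}=\frac{2}{\Gamma(\alpha/2)}\Big(\frac{|t|}2\Big)^{\alpha/2}K_{\alpha/2}(|t|),$$
where $1/(4W)$ is a standard gamma variable of shape $\alpha/2$. The function $\ell:=-\log\varphi_0$ is strictly increasing on $[0,\infty)$. By the standard expansions of the Bessel function, $\ell(t)\sim t$ as $t\to\infty$. As $t\downarrow0$, we have $\ell(t)\sim ct^\beta$ if $\alpha\ne2$, and $\ell(t)\sim ct^2\log(1/t)$ if $\alpha=2$. Define $b_n,\kappa_n,A_n$ by
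$$n\,\ell(1/b_n)=1,\qquad\kappa_n:=nb_n^{-\alpha},\qquad A_n(t):=\varphi_0(t/b_n)^n=Ee^{-t^2V_n},$$
where $V_n:=(W_1+\dots+W_n)/b_n^2$ for independent copies $W_i$ of $W$. Then $c\le b_n\le Cn^C$ and $\kappa_n\le C$. If $\alpha<2$, then also $\kappa_n\ge c$.

We have $-\log A_n(t)=\ell(t/b_n)/\ell(1/b_n)$. Potter's bounds for regularly varying functions \cite[Theorem 1.5.6]{BGT}, together with the linear growth of $\ell$, show that this ratio is at most $Ct^\gamma$ for $t\le1$ and at least $ct^{\min(\gamma,1)}$ for $t\ge1$. Hence, for $t>0$,
\begin{equation}\label{A bounds}
\lim_{n\to\infty}A_n(t)=e^{-t^\beta},\qquad1-A_n(t)\le Ct^\gamma,\qquad A_n(t)\le Ce^{-ct^c}.
\end{equation}
For $j\ge1$ and $y=t^2v$, we have $t^j\partial_t^je^{-t^2v}=Q_j(y)e^{-y}$, where $Q_j$ is a polynomial vanishing at $0$. This is bounded by a multiple of $\min(1-e^{-y},e^{-3y/4})$. By Jensen's inequality,
\begin{equation}\label{A derivatives}
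|t^jA_n^{(j)}(t)|\le C\min\big(t^\gamma,A_n(t)^{3/4}\big),\qquad t>0,\ 1\le j\le5.
\end{equation}

For $p\in J$, let
$$M_n(p):=-\int_0^\infty A_n'(t)\,t^{2-p}\,dt=1+(2-p)\int_0^\infty\big(A_n(t)-\1_{\{t\le1\}}\big)t^{1-p}\,dt.$$
The first expression is positive. By \eqref{A bounds} and dominated convergence, the second converges in $C^1(J)$ to $\Gamma(1+(2-p)/\beta)>0$. Therefore $M_n\ge c$ and $\|M_n\|_{C^1(J)}\le C$. Finally, set
\begin{align*}
\Lambda_n[B](p)&:=\frac{2-p}{M_n(p)}\int_0^\infty B(t)\,t^{-p}\,dt,\\
\|\Delta\|&:=\int_0^\infty\Big(|\Delta(t)|(t^{-\sigma}+t^4)+\big|(t\Delta(t))^{(5)}\big|\Big)dt.
\end{align*}

\begin{lemma}\label{L:perturb}
There are $c_0,C_0>0$, depending only on $\alpha$, with the following property. Let $n\ge1$, and let $\Delta:\R\to\C$ be continuous with $\Delta(-t)=\overline{\Delta(t)}$. Suppose that $t\Delta(t)$ has a locally absolutely continuous fourth derivative, and that $\|\Delta\|\le c_0\kappa_n$.

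Then $A_n+\Delta$ is the characteristic function of a random variable $Z$ with a positive unimodal density. This density differs by $O(|x|^{-4})$ from the one corresponding to $A_n$. Moreover, there is $a\in C^1(J)$ such that $a(-1)=\nu_0^Z$, $a(p)=\nu_p^Z$ for $1\le p<1+\alpha$, and
$$\big\|a-\Lambda_n[\im\Delta]\big\|_{C^1(J)}\le C_0\|\Delta\|^2.$$
\end{lemma}

\begin{proof}
Let $g_n$ and $h$ be the inverse Fourier transforms of $A_n$ and $\Delta$.

\textbf{Step 1: the unperturbed density.} By \eqref{A bounds}, $g_n''(0)\le-c$ and $|g_n'''|\le C$. So $g_n''\le-c$ on an interval $[-x_0,x_0]$ that does not depend on $n$. We claim that
\begin{equation}\label{slope}
-g_n'(x)=\frac{x}{4\sqrt\pi}\,E\big[V_n^{-3/2}e^{-x^2/(4V_n)}\big]\ge c\,\kappa_nx^{-2-\alpha},\qquad x\ge x_0.
\end{equation}
The $V_n$ are tight by \eqref{A bounds}, so we may choose $K$ with $P(V_n\le K)\ge1/2$ for all $n$. Each of the $n$ events
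$$\Big\{b_n^2x^2\le W_i\le2b_n^2x^2,\ \sum_{j\ne i}W_j\le Kb_n^2\Big\}$$
has probability at least $c(b_nx)^{-\alpha}$, and at most $1+K/x_0^2$ of them can occur together. Their union therefore has probability at least $c\kappa_nx^{-\alpha}$. On this union $x^2\le V_n\le Cx^2$, which proves \eqref{slope}.

\textbf{Step 2: unimodality.} Fourier inversion gives $|h''|\le C\|\Delta\|$ and $|h'(x)|\le C\|\Delta\|(1+|x|)^{-5}$. Since $h$ vanishes at infinity, $h=O(|x|^{-4})$. Note that $2+\alpha<5$. If $c_0$ is small, then Step 1 shows that $(g_n+h)''<0$ on $[-x_0,x_0]$, and that $(g_n+h)'$ has the sign of $-x$ for $|x|\ge x_0$. Thus $g_n+h$ increases up to its only critical point and then decreases. It vanishes at infinity, so it is positive. Its integral is $1$, because $\|\Delta\|<\infty$ forces $\Delta(0)=0$.

This defines $Z$, and $\D_Z=[1,1+\alpha)$. If $\alpha>1$, then $\Delta(t)/t\to iEZ$ as $t\to0$. Since $\sigma>2$ and $\|\Delta\|<\infty$, it follows that $EZ=0$.

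\textbf{Step 3: one equation for all the centroids.} For $p\in J$ and $a\in\R$, put
$$\Psi(p,a):=-a+(2-p)\int_0^\infty\Big(E\sin t(Z-a)+at\,\1_{\{t\le1\}}\Big)t^{-p}\,dt.$$
By \eqref{sine},
$$G_Z(p,a)=\frac{d(p)}{2-p}\,\Psi(p,a),\qquad1\le p<1+\alpha,$$
where the cases $p=1,2$ follow by continuity. The factor in front of $\Psi$ is positive. Also, $\Psi(-1,a)=3\pi(g_n+h)'(a)$ by Fourier inversion. So the only zero of $\Psi(p,\cdot)$ is $\nu_p^Z$ when $1\le p<1+\alpha$, and is $\nu_0^Z$ when $p=-1$.

Write $\Lambda:=\Lambda_n[\im\Delta]$, so that $\|\Lambda\|_{C^1(J)}\le C\|\Delta\|$. Then $\Psi/M_n=\Lambda-a+R$, where
$$R(p,a):=\frac{2-p}{M_n(p)}\int_0^\infty\Big(A_n(t)(at-\sin at)+\im\big[\Delta(t)(e^{-iat}-1)\big]\Big)t^{-p}\,dt.$$
Since $p\le1+\alpha<4$, the bounds \eqref{A bounds} give
$$|R|+|\partial_pR|\le C|a|\,(a^2+\|\Delta\|),\qquad|\partial_aR|\le C(a^2+\|\Delta\|).$$
For small $c_0$, the equation $a=\Lambda(p)+R(p,a)$ therefore has a unique solution $a(p)$ with $|a(p)|\le C\|\Delta\|$. This solution is $C^1$, with $a'=(\Lambda'+\partial_pR)/(1-\partial_aR)$. The stated estimate follows.
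\end{proof}

Let $\Theta$ be the space of smooth odd functions $\theta:\R\to\R$ such that $\theta'(0)=0$ and each derivative of $\theta$ grows at most polynomially. For $\theta\in\Theta$, define
\begin{equation}\label{Ln}
L_n\theta(p):=\Lambda_n\big[A_n(t)\,b_n^3\,\theta(t/b_n)\big](p)
=\frac{(2-p)\,b_n^{4-p}}{M_n(p)}\int_0^\infty\varphi_0(t)^n\,\theta(t)\,t^{-p}\,dt.
\end{equation}

\begin{lemma}\label{L:linear}
Suppose that $\theta\in\Theta$ and $\inf_{n\ge1}\min_Js_n(L_n\theta)'>0$. Then, for all small $\epsilon>0$, the function $\varphi_0(1+i\epsilon\theta)$ is the characteristic function of a random variable satisfying the conclusion of Theorem \ref{T:signs}.
\end{lemma}

\begin{proof}
Here constants may depend on $\theta$, but not on $\epsilon$. Put
$$\epsilon_n:=\epsilon nb_n^{-3}\le C\epsilon\kappa_n,\qquad F_n(t):=\big(1+i\epsilon\theta(t/b_n)\big)^n-1,\qquad\Delta_n:=A_nF_n.$$
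For small $\epsilon$ we have $\epsilon_n\le1$ and $\log(1+\epsilon^2\theta^2)\le\ell$. The latter gives $1\le|1+i\epsilon\theta(t/b_n)|^n\le A_n(t)^{-1/2}$. Also, $|\theta^{(j)}(t)|\le Ct^{(3-j)_+}(1+t)^C$ for $t>0$ and $0\le j\le5$. For these $t$ and $j$, the chain rule and Taylor's formula yield
\begin{align*}
|F_n^{(j)}(t)|&\le C\epsilon_n\,t^{(3-j)_+}(1+t)^CA_n(t)^{-1/2},\\
|F_n(t)-i\epsilon_nb_n^3\theta(t/b_n)|&\le C\epsilon_n^2\,t^6(1+t)^CA_n(t)^{-1/2}.
\end{align*}
Combine the first bound with \eqref{A derivatives} and Leibniz's rule, noting that $A_n\ge1/e$ on $[0,1]$. We find that the first four derivatives of $t\Delta_n$ are continuous at $0$. The fifth is bounded by $C\epsilon_n(1+t^{\gamma-1})$ on $(0,1]$, and by $C\epsilon_nt^CA_n^{1/4}$ on $[1,\infty)$. Hence $\|\Delta_n\|\le C\epsilon_n$, which is at most $c_0\kappa_n$ for all $n$ once $\epsilon$ is small.

Lemma \ref{L:perturb} with $n=1$ shows that $\varphi_0(1+i\epsilon\theta)$ is the characteristic function of some $X$ with tail index $\alpha$. It decays exponentially, so every $S_n$ has a smooth density. The characteristic function of $S_n/b_n$ is $A_n+\Delta_n$. By Lemma \ref{L:perturb} and the second bound above, $S_n/b_n$ is unimodal, and its function $a$ equals $\epsilon_nL_n\theta+O(\epsilon_n^2)$ in $C^1(J)$. Thus, for small $\epsilon$, we have $s_na'>0$ on $J$ for every $n$.
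\end{proof}

\begin{proof}[Proof of Proposition \ref{P:explicit}]
Here $\alpha=1$, $\varphi_0(t)=e^{-|t|}$, $b_n=n$ and $M_n(p)=\Gamma(3-p)$. The given function has Fourier transform $\varphi_0(1+i\epsilon\theta)$ with $\theta(t)=t^3-2t^{15}/13!$. In the variable $z=2-p\in[0,3]$, formula \eqref{Ln} reads
$$L_n\theta=z(z+1)-n^{-12}Q(z),\qquad Q(z):=\frac2{13!}\,z(z+1)\cdots(z+13).$$
We have
$$Q'(z)=2\cdot\frac{(z+2)\cdots(z+13)}{13!}\cdot\Big(2z+1+\sum_{j=2}^{13}\frac{z(z+1)}{z+j}\Big).$$
The middle factor lies in $[1,140]$, and the last lies between $2z+1$ and $7(2z+1)$. So $2\le Q'(z)/(2z+1)\le1960<2^{11}$. It follows that $\frac d{dp}L_1\theta\ge1$, while $\frac d{dp}L_n\theta\le-1/2$ for $n\ge2$. Now apply Lemma \ref{L:linear}.
\end{proof}

The next lemma lets us alter one sum at will while barely affecting all later sums.

\begin{lemma}\label{L:approx}
Let $I$ be a compact interval. Let $\omega$ be positive and continuous on $[1,\infty)$, with $\omega(t)=O(t^{-N})$ for every $N$. For every $u\in C^1(I)$ and $\delta>0$, there is a real $\psi\in C_c^\infty(1,\infty)$ such that
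$$\Big\|\int\psi(t)\,t^{-p}\,dt-u(p)\Big\|_{C^1(I)}<\delta
\qquad\text{and}\qquad\int|\psi(t)|\,\omega(t)\,dt<\delta.$$
\end{lemma}

\begin{proof}
We show that the pairs $(\int\psi t^{-p}dt,\psi)$ are dense in $C^1(I)\times L^1(\omega\,dt)$. By the Hahn--Banach theorem, it suffices to show that any $(\Phi,v)\in C^1(I)^*\times L^\infty$ annihilating them is zero.

With $\Phi$ acting in the variable $p$, such a pair satisfies $\Phi(t^{-p})=-v(t)\omega(t)$ for almost every $t>1$. Hence $\Phi(t^{-p})=O(t^{-N})$ for every $N$, and
$$F(z):=\int_1^\infty\Phi(t^{-p})\,t^{z-1}\,dt$$
is entire. We have $F(z)=\Phi(1/(p-z))$ for $\operatorname{Re}z<\min I$, and therefore on all of $\C\setminus I$. So $F$ vanishes at infinity, and $F=0$ by Liouville's theorem. Expanding at infinity shows that $\Phi$ annihilates all polynomials. Thus $\Phi=0$, and then $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:signs}(a)]
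By \eqref{A bounds}, $L_n(t^3)$ converges in $C^1(J)$ to
$$\frac{z\,\Gamma(z+2/\beta)}{\Gamma(z+1)},\qquad z:=\frac{2-p}\beta.$$
The derivative of this limit in $z$ is a positive multiple of $1+zD$, where
$$D:=\frac{\Gamma'}{\Gamma}(z+2/\beta)-\frac{\Gamma'}{\Gamma}(z+1)\ge0.$$
If $z\ge0$ or $\beta=2$, then $1+zD\ge1$. Otherwise $1<\beta=\alpha<2$ and $1/\beta-1\le z<0$. In that case $D\le1/(z+1)\le\beta$, so $1+zD\ge2-\beta>0$. Hence the limit has a negative derivative in $p$ throughout $J$.

Let $s$ be the eventual value of $s_n$. We have shown that, for large $k$, the function $\theta(t)=-st^3$ satisfies
\begin{equation}\label{induction}
\inf_{n>k}\ \min_J\ s_n(L_n\theta)'>0.
\end{equation}
Suppose that some $\theta\in\Theta$ satisfies \eqref{induction} for a given $k\ge1$. We show that $k$ can be lowered by one. Apply Lemma \ref{L:approx} on $J$ with $\omega(t)=t^2\varphi_0(t)$ and
$$u(p)=-s_kM_k(p)\,b_k^{p-4}-\int_0^\infty\varphi_0^k\,\theta\,t^{-p}\,dt.$$
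Let $\tilde\theta\in\Theta$ be the odd extension of $\psi/\varphi_0^k$. By \eqref{Ln},
$$L_k(\theta+\tilde\theta)=s_k(p-2)+O(\delta)\quad\text{in }C^1(J).$$
For $n>k$, on the other hand,
$$\|L_n\tilde\theta\|_{C^1(J)}\le Cn^C\int|\psi|\,\varphi_0^{n-k}\,t^2\,dt\le Cn^C\varphi_0(1)^{n-k-1}\delta.$$
This is $O(\delta)$ uniformly in $n>k$. So, for small $\delta$, the function $\theta+\tilde\theta$ satisfies \eqref{induction} with $k-1$ in place of $k$. After finitely many steps we reach $k=0$, and Lemma \ref{L:linear} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:signs}(b)]
Now $\alpha\le1$, so $J\subset[-1,2]$ and $\kappa_n\ge c$. On a distant interval, we let the characteristic function travel around a small circle at a non-uniform speed. Its $n$-th power will detect the $n$-th Fourier coefficient of the non-uniformity.

\textbf{Step 1: the construction.} Fix smooth functions $\chi_0,\chi,\rho$ with values in $[0,1]$ such that
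\begin{itemize}
\item $\chi_0=1$ on $[0,1/2]$ and $\chi_0=0$ on $[1,\infty)$;
\item $\chi$ is supported in $[1,4]$ and equals $1$ on $[2,3]$;
\item $\rho$ is supported in $(2,3)$, is not identically zero, and is at most $1/2$.
\end{itemize}
For a large parameter $T$, put
$$w(y):=\sum_{k\ge1}s_kk^{-7}\cos ky,\qquad\tau(y):=y+\rho(y/T)\,w(y).$$
Then $w\in C^5$ and $|w'|<1.1$, so $\tau'\ge1/3$ for large $T$. Thus $\tau$ is a $C^5$ diffeomorphism that equals the identity outside $[2T,3T]$. The first five derivatives of $\tau^{-1}$ are bounded uniformly in $T$.

Let $r:=T^{-N}$, with $N$ to be chosen in Step 3. Define
$$\varphi(t):=\varphi_0(t)\,\chi_0(t/T)+r\,\chi(t/T)\,e^{i\tau^{-1}(t)},\qquad t\ge0,$$
and $\varphi(-t):=\overline{\varphi(t)}$. The two terms are never both non-zero, so for $t\ge0$,
$$\varphi(t)^n-\varphi_0(t)^n=\varphi_0(t)^n\big(\chi_0(t/T)^n-1\big)+r^n\chi(t/T)^ne^{in\tau^{-1}(t)}.$$
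This vanishes for $t\le T/2$. Set $\Delta_n(t):=\varphi(t/b_n)^n-A_n(t)$. By \eqref{A derivatives}, $\varphi_0^n$ and its first five derivatives are $O(e^{-cnt})$ for $t\ge1$. Therefore
\begin{equation}\label{Delta}
\|\Delta_n\|\le C(nT)^{C_1}\big(r^n+e^{-cnT}\big).
\end{equation}
Here and below, the constants do not depend on $n$, $T$ or $N$. Also,
\begin{equation}\label{In}
\Lambda_n[\im\Delta_n](p)=\frac{(2-p)\,b_n^{1-p}r^n}{M_n(p)}\,I_n(p),\qquad
I_n(p):=\int\chi(t/T)^n\sin\big(n\tau^{-1}(t)\big)\,t^{-p}\,dt.
\end{equation}

\textbf{Step 2: the oscillatory integral.} We claim that, in $C^1(J)$ and uniformly in $n$,
\begin{equation}\label{oscillatory}
n^6T^{p-1}I_n(p)=-\frac{s_n}2\int\rho(u)\,u^{-p}\,du+O(1/T).
\end{equation}
Substitute $t=\tau(y)$ on $[2T,3T]$ and integrate by parts. This gives
\begin{equation}\label{split}
I_n(p)=T^{1-p}\int\chi(u)^nu^{-p}\sin(nTu)\,du
-n\int_{2T}^{3T}\cos(ny)\Big(\int_y^{\tau(y)}t^{-p}\,dt\Big)dy.
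\end{equation}

Consider the first term. Since $1-\chi$ is non-negative with a bounded second derivative, $\chi'^2\le C(1-\chi)$. For $j\le12$, the $j$-th derivative of $\chi^n$ is a sum of terms of size $O(n^k)\chi^{n-k}|\chi^{(j_1)}\cdots\chi^{(j_k)}|$, where $k\le n$, $j_i\ge1$ and $\sum j_i=j$. If exactly $l$ of the $j_i$ equal $1$, then $2k-l\le j$, and such a term is at most
$$Cn^k\chi^{n-k}(1-\chi)^{l/2}\le Cn^{k-l/2}\le Cn^{j/2}.$$
After twelve integrations by parts, the first integral in \eqref{split} is thus $O(n^{-6}T^{-12})$ in $C^1(J)$.

In the second term, expand the inner integral in powers of $\tau(y)-y$ and put $y=Tu$. Let $w_{j,k}$, $k\in\mathbb Z$, be the complex Fourier coefficients of $w^j$; they are real because $w$ is even. The second term of \eqref{split} becomes
\begin{equation}\label{series}
-nT^{1-p}\sum_{j\ge1}\frac{T^{1-j}}j\binom{-p}{j-1}\sum_{k\in\mathbb Z}w_{j,k}\int\rho(u)^ju^{1-p-j}\cos\big((k-n)Tu\big)\,du.
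\end{equation}
We use the elementary inequality
\begin{equation}\label{convolution}
\sum_{k\in\mathbb Z}(1+|k|)^{-7}(1+|m-k|)^{-7}\le C(1+|m|)^{-7}.
\end{equation}
By induction, it gives $|w_{j,k}|\le C^j(1+|k|)^{-7}$. In the norm of $C^1(J)$, the binomial coefficient in \eqref{series} is at most $C^j$. The integral is at most $C^j(1+T|k-n|)^{-7}$, by seven integrations by parts.

By \eqref{convolution} again, the terms with $j\ge2$ contribute $O(n^{-7}/T)$ to the double sum. The terms with $j=1$ and $k\ne n$ contribute $O(n^{-7}T^{-7})$. The remaining term has $w_{1,n}=s_nn^{-7}/2$. This proves \eqref{oscillatory}.

\textbf{Step 3: conclusion.} Put $B:=Tb_n$. By \eqref{In} and \eqref{oscillatory},
$$s_n\Lambda_n[\im\Delta_n](p)=\frac{r^n}{n^6B}\,(p-2)B^{2-p}H_n(p),$$
where $H_n\ge c$ and $|H_n'|\le C$ on $J$ for large $T$. Since $p\le2$, for large $T$ we have
$$\frac d{dp}\big[(p-2)B^{2-p}H_n\big]=B^{2-p}\big[H_n+(2-p)(H_n\log B-H_n')\big]\ge c.$$
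Hence $s_n\Lambda_n[\im\Delta_n]'\ge c\,r^n(nT)^{-C_2}$ on $J$.

Choose $N>2C_1+C_2$, and then let $T\to\infty$. Eventually $e^{-cT}\le r$. Since $nT\le T^n$ for $T\ge2$, we also have $\sup_nr^n(nT)^{2C_1+C_2}\to0$. By \eqref{Delta}, one value of $T$ therefore gives, for all $n$,
$$\|\Delta_n\|\le c_0\kappa_n\qquad\text{and}\qquad C_0\|\Delta_n\|^2<\min_Js_n\Lambda_n[\im\Delta_n]'.$$
By Lemma \ref{L:perturb} with $n=1$, $\varphi$ is the characteristic function of some $X$ with tail index $\alpha$. By the same lemma, every $S_n$ is unimodal and truly skewed in direction $s_n$. The densities are smooth because $\varphi$ has compact support.
\end{proof}

\subsection{Proofs of results for Section \ref{Ss:threshold}}

\begin{proof}[Proof of Theorem \ref{T:threshold}]
We may assume that all means are zero. Let $Y,Z$ be independent and centered, with finite moments of all orders less than $3$. For $2\le q\le3$ and $|z|\le|y|$, the mean value theorem gives
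$$\big|\sg{y+z}^q-\sg y^q-\sg z^q\big|\le13|y|^{q-1}|z|\le13(1+y^2)(1+z^2).$$
By symmetry, the outer inequality holds for all $y,z$. Dominated convergence yields
\begin{equation}\label{additive}
\lim_{q\uparrow3}\big(E\sg{Y+Z}^q-E\sg Y^q-E\sg Z^q\big)=3E[Y^2Z]+3E[YZ^2]=0.
\end{equation}

Let $a_i:=\nu_3^{X_i}>0$. For $2<q<3$ we have $\nu_{q+1}^{X_i}>a_i$, so $E\sg{X_i-a_i}^q>0$. Moreover, $\sg x^q-\sg{x-a_i}^q\ge2(a_i/2)^q$ for every $x$. Hence $E\sg{X_i}^q\ge2(a_i/2)^q$. Applying \eqref{additive} repeatedly, we obtain
$$\liminf_{q\uparrow3}E\sg{X_1+\dots+X_k}^q\ge\frac14\sum_ia_i^3>0.$$
This proves (a).

For (b), suppose that such $m,n$ exist. Since $S_{mn}$ is a sum of $n$ copies of $S_m$, it satisfies $\nu_p>\nu_2$ for $p$ just below $4$. It is also a sum of $m$ copies of $S_n$, so (a) applied to $-S_n$ gives the opposite inequality.
\end{proof}

\subsection{Proofs of results for Section \ref{Ss:closure}}

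We first construct bounded summands whose $p$-means increase on a finite range. We then attach a faint exponential tail, which makes them truly positively skewed.

Call a smooth density $f$ on $\R$ a \emph{bump} if $\{f>0\}$ is a bounded interval containing exactly one critical point of $f$, and $f''<0$ at that point. A \emph{test function} is a real element of $C_c^\infty(\R)$. For a Schwartz function $h$, and an even Schwartz density $f$ with $f(0)>0$, put
$$\M h(p):=\int\sg x^{p-1}h(x)\,dx,\qquad m_f:=-\M(f').$$
These functions are analytic for $p>0$. We have $m_f(1)=2f(0)$, and $m_f(p)=(p-1)\int|x|^{p-2}f$ for $p>1$. So $m_f>0$ on $[1,\infty)$.

Suppose that $f_\epsilon=f+\epsilon h+\cdots$ is a polynomial in $\epsilon$ whose coefficients are test functions, and that it is a density for small $\epsilon$. The function $\int\sg x^{p-1}f_\epsilon(x+a)\,dx$ is smooth in $(p,a,\epsilon)$. The implicit function theorem therefore gives
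\begin{equation}\label{first order}
\nu_p=\epsilon\,\frac{\M h(p)}{m_f(p)}+O(\epsilon^2)\quad\text{in }C^1(I)
\end{equation}
for every compact interval $I\subset[1,\infty)$.

\begin{lemma}\label{L:two targets}
Let $I\subset[1,\infty)$ be a compact interval, $v$ an even bump, and $h_0$ an odd test function. Let $u_1,u_2$ be smooth functions on $I$ that agree with $\M h_0$ and $\M(h_0*v)$, respectively, at the even integers in $I$. Then there are odd test functions $h$, with any prescribed value of $h'(0)$, for which $\M h$ and $\M(h*v)$ are arbitrarily close to $u_1$ and $u_2$ in $C^1(I)$.
\end{lemma}

\begin{proof}
For $\psi\in C_c^\infty(1,\infty)$, let $h_\psi(x):=\pi^{-1}\int\psi(t)\sin xt\,dt$. This is an odd Schwartz function, and $\int h_\psi(x)\sin xt\,dx=\psi(t)$ for $t>0$. Let $\hat v$ be the characteristic function of $v$. By \eqref{sine} for $1<p<2$, and then by analyticity for all $p>0$,
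$$\M h_\psi(p)=d(p)\int\psi\,t^{-p}\,dt,\qquad\M(h_\psi*v)(p)=d(p)\int\psi\,\hat v\,t^{-p}\,dt.$$
The zeros of $d$ in $I$ are simple and lie at the even integers. So the functions $\tilde u_1:=(u_1-\M h_0)/d$ and $\tilde u_2:=(u_2-\M(h_0*v))/d$ are smooth on $I$.

By Lemma \ref{L:approx}, choose $\psi$ with $\int\psi t^{-p}dt$ close to $\tilde u_2$. The zeros of the analytic function $\hat v$ are isolated, so a small change in $L^1$ makes $\psi$ vanish near them. Put $\psi_1:=\psi/\hat v$. Apply Lemma \ref{L:approx} again, with $\omega=|\hat v|+e^{-t}$. We obtain $\psi_2$ such that $\int(\psi_1+\psi_2)t^{-p}dt$ is close to $\tilde u_1$ and $\int|\psi_2\hat v|$ is small. Then $h_0+h_{\psi_1+\psi_2}$ approximates both targets.

Multiplying by a wide even cutoff turns this function into a test function. To adjust its derivative at $0$, add a fixed multiple of $\delta h_1(x/\delta)$, where $h_1$ is an odd test function with $h_1'(0)=1$ and $\delta$ is small. Both operations change the two transforms by arbitrarily little in $C^1(I)$.
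\end{proof}

\begin{lemma}\label{L:tail}
Let $P\ge2$. Suppose that $X^0$ has a bump density, $\nu_0<\nu_1$, and $d\nu_p/dp>0$ on $[1,P+1]$. Let $\xi$ be a standard exponential variable. Let $X^R$ be the mixture of $X^0$ and $\nu_0+R\xi$ with weights $1-\delta$ and $\delta:=R^{1/2-P}$. Then $X^R$ is truly positively skewed for all large $R$.
\end{lemma}

\begin{proof}
Assume that $\nu_0=0$ and $|X^0|\le L$. The density $f_R$ of $X^R$ is unimodal with mode $0$, and its median is positive for large $R$. Write $G:=G_{X^R}$ and $G^0:=G_{X^0}$. The $p$-mean of $X^R$ is continuous on $[1,\infty)$, and $\partial_aG<0$ for $p>1$. So it suffices to show that $\partial_pG(p,a)>0$ whenever $p>1$ and $G(p,a)=0$.

\textbf{Case 1:} $a\ge L$. We use a single-crossing argument of the kind found in \cite[Section 2]{K}. Let
$$D(x):=P(X^R>a+x)-P(X^R<a-x),\qquad x\ge0.$$
Then $D(0)<0$, and $D(x)>0$ for large $x$. At a zero $x$ of $D$, both probabilities equal some $z\in(0,\delta]$. For large $R$, this forces $-L<a-x<0$. Since $f_R$ is non-decreasing on $(-L,0)$, we get $f_R(a-x)\ge z/L$, whereas $f_R(a+x)=z/R$. So $D'(x)>0$ at every zero, and $D$ has only one zero, $x_0$. Now $G(p,a)=(p-1)\int_0^\infty x^{p-2}D(x)\,dx=0$, and therefore
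$$\partial_pG(p,a)=(p-1)\int_0^\infty x^{p-2}\log(x/x_0)\,D(x)\,dx>0.$$

\textbf{Case 2:} $a<L$. Then $|a|<L$. For $p\ge P+1$ we have $\delta R^{p-1}\ge R^{(p-1)/(2P)}$. Hence, once $R$ is large,
$$G(p,L)\ge\delta R^{p-1}\Gamma(p)\,e^{-L/R}-(2L)^{p-1}>0\qquad\text{for all }p\ge P+1.$$
So $(p,a)$ lies in the compact rectangle $[1,P+1]\times[-L,L]$. There
$$G(p,a)=(1-\delta)\,G^0(p,a)+\delta R^{p-1}G_\xi(p,a/R),$$
with $G_\xi(p,a/R)\ge1/2$ and $|\partial_pG_\xi(p,a/R)|\le C$ for large $R$. At a zero of $G$, the second term equals $(1-\delta)|G^0|$. Therefore
$$\partial_pG\ge(1-\delta)\big(\partial_pG^0+(\log R-C)\,|G^0|\big).$$
By hypothesis, $\partial_pG^0>0$ at the zeros of $G^0$ in the rectangle. By compactness, the right side is positive on the whole rectangle for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:closure}]
Suppose that $X,Y$ are as in (ii), and center them. For $j\ge2$, the inequality $\nu^X_{2j}>0$ says that $EX^{2j-1}>0$, and likewise for $Y$. So all moments of $X$ and $Y$ are non-negative. The binomial formula gives $E(X+Y)^{2k-1}>0$ for $k\ge2$, that is,
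\begin{equation}\label{survive}
\nu_{2k}^{X+Y}>\nu_2^{X+Y}.
\end{equation}
Letting $\eta\to0$ gives (i).

Conversely, assume (i). After extending $g$, we may suppose that $P=2K$ for an integer $K\ge2$, and that $g$ is defined on $I:=[1,P+1]$. After a small perturbation and a translation, we may also suppose that $g$ is smooth, $g(2)=0$, and $g(2k)>0$ for $2\le k\le K$.

\textbf{Step 1: the even integers.} Let $\phi$ be the standard normal density. Fix an even bump and a large number $\lambda$. Let $v$ be the mixture of the dilates of this bump by the factors $\lambda^l$, $0\le l<K$, with weights proportional to $\lambda^{-l^2}$. Then $v$ is an even bump. As $\lambda\to\infty$,
$$\mu_i:=\int y^{2i}v(y)\,dy\asymp\lambda^{i^2}\quad(0\le i<K),\qquad m_{\phi*v}(2k)\asymp\lambda^{(k-1)^2}\quad(1\le k\le K).$$
Define $t_1,\dots,t_K$ by the triangular system
\begin{equation}\label{triangular}
\sum_{j=1}^k\binom{2k-1}{2j-1}\,t_j\,m_\phi(2j)\,\mu_{k-j}=g(2k)\,m_{\phi*v}(2k),\qquad1\le k\le K.
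\end{equation}
Then $t_1=0$. By induction, $t_k$ is positive and of order $\lambda^{(k-1)^2}$ for $k\ge2$. Indeed, the terms with $1<j<k$ have the smaller order $\lambda^{(j-1)^2+(k-j)^2}$. Fix $\lambda$ so large that $t_1<\dots<t_K$. Choose a smooth function $u$ on $I$ with $u'>0$ and $u(2j)=t_j$.

\textbf{Step 2: the first summand.} Choose an odd test function $h_0$ with $\int x^{2j-1}h_0=t_jm_\phi(2j)$ for $1\le j\le K$. The left side of \eqref{triangular} is then $\M(h_0*v)(2k)$. So Lemma \ref{L:two targets} applies with $u_1=u\,m_\phi$ and $u_2=g\,m_{\phi*v}$. It gives an odd test function $h$ such that, for $f=\phi$,
\begin{equation}\label{good}
\min_I\Big(\frac{\M h}{m_f}\Big)'>0,\qquad-\frac{h'(0)}{f''(0)}<\frac{\M h(1)}{m_f(1)},
\end{equation}
and
\begin{equation}\label{close}
\Big\|\frac{\M(h*v)}{m_{f*v}}-g\Big\|_{C^1(I)}<\eta.
\end{equation}
By dominated convergence, these strict inequalities persist for the even bump
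$$f(x)\propto\phi(x)\exp\Big(-\frac{x^2}{L^2-x^2}\Big)\1_{\{|x|<L\}}$$
when $L$ is large. Fix such an $L$, with $h$ supported in $(-L,L)$.

For small $\epsilon>0$, the function $f+\epsilon h$ is a bump with mode $-\epsilon h'(0)/f''(0)+O(\epsilon^2)$. By \eqref{first order} and \eqref{good}, it satisfies the hypotheses of Lemma \ref{L:tail}.

\textbf{Step 3: the second summand.} Let $\tilde h:=-(x^2v)'$, so that $\M\tilde h(p)=(p-1)\int|x|^pv$. For $p>1$,
$$\frac{\M\tilde h(p)}{m_v(p)}=\frac{\int|x|^pv}{\int|x|^{p-2}v}.$$
This has a positive derivative, because $\log\int|x|^sv$ has a positive second derivative in $s$. At $p=1$, the ratio $\M\tilde h/m_v$ vanishes and has derivative $\int|x|v/(2v(0))>0$. Moreover, $-\tilde h'(0)/v''(0)=2v(0)/v''(0)<0$.

So \eqref{good} holds for the pair $(v,\tilde h)$. It still holds after $\tilde h$ is cut off smoothly and symmetrically near the ends of the support of $v$. Then $v+\epsilon^2\tilde h$ satisfies the hypotheses of Lemma \ref{L:tail} for small $\epsilon$.

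\textbf{Step 4: the sum.} Let $X^0,Y^0$ be independent, where $\epsilon X^0$ has density $f+\epsilon h$ and $\epsilon Y^0$ has density $v+\epsilon^2\tilde h$. The density of $\epsilon(X^0+Y^0)$ is $f*v+\epsilon\,h*v+\cdots$. By \eqref{first order} and \eqref{close}, we can fix $\epsilon$ so that $\nu^{X^0+Y^0}$ is within $\eta$ of $g$ in $C^1(I)$.

Let $X^R,Y^R$ be independent and given by Lemma \ref{L:tail}. For large $R$, they are truly positively skewed, bounded below, and have all moments finite. The law of their sum is a mixture of the law of $X^0+Y^0$ and three other laws, each of weight at most $R^{1/2-P}$. Each of these three has a continuous density that is bounded uniformly in $R$. Its function $G$, together with the first partial derivatives of $G$, is therefore $O(R^{P-1}\log R)$ on compact subsets of $[1,P]\times\R$.

Hence $G_{X^R+Y^R}\to G_{X^0+Y^0}$ in $C^1$ on such sets. By the implicit function theorem, $\nu^{X^R+Y^R}\to\nu^{X^0+Y^0}$ in $C^1[1,P]$. This proves (ii).
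\end{proof}

\begin{proof}[Proof of Corollary \ref{C:pairs}]
Assume (i). Then \eqref{survive} gives (ii), with strict inequality. For (iii), write $X=a+A$ and $Y=b+B$, where $a,b>0$ are the means. Then
$$XY-ab=bA+aB+AB.$$
As above, all moments of $A$ and $B$ are non-negative, and $EA^{q-1}>0$. Expanding gives $E(XY-ab)^{q-1}>0$, that is, $\nu_q^{XY}>\nu_2^{XY}$.

If (i) fails, take $P>\max(q,2)$. There is a smooth $g$ satisfying condition (i) of Theorem \ref{T:closure} with $g(p)>g(q)$. The theorem gives $X,Y$, bounded below, with $\nu_p^{X+Y}>\nu_q^{X+Y}$. So (ii) fails.

Choose $a$ strictly between these two values, so that $G_{X+Y}(p,a)>0>G_{X+Y}(q,a)$. For large $M$, the variables $M+X$ and $1+Y/M$ are positive and truly positively skewed. Their product is $M+Z_M$, where $Z_M:=X+Y+XY/M$. By dominated convergence, $G_{Z_M}(p,a)>0>G_{Z_M}(q,a)$ for large $M$. So (iii) fails as well.
\end{proof}

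\section{Discussion}

Formula \eqref{sine} explains both the rigidity and the freedom found above. To first order, the $p$-means depend on the imaginary part of the characteristic function only through its Mellin transform at real points. By Lemma \ref{L:approx}, that transform can be reshaped by high frequencies, which one further convolution almost erases. The even integers are the exception. There the factor $d(p)$ vanishes, high frequencies have no effect, and only ordinary moments remain.

Consequently, no bound on the moments can turn true skewness into a property that is closed under sums or products, if it merely requires them to be finite. A closure theorem of the kind sought in \cite{KNPW} needs further hypotheses on the summands.

Two questions are left open. First, for $1<\alpha<3$ we realize only eventually constant sequences of directions. The proof of Theorem \ref{T:signs}(b) uses $p\le2$ in its last step, and we do not know whether every sequence can occur for a variable with tail index $\alpha>1$. Second, the summands in Theorem \ref{T:closure} have very different distributions. We have not determined the corresponding closure for identically distributed summands.

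\end{document}
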